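# The Statistical Cost of Off-Line Observation in a Curvature Model for Signatures

Claude

*Autonomous unpublished manuscript*

The information lost by observing signatures off-line is determined for McKeague's white noise curvature model, with known length and noise level and without time warping. Each of $n$ signatures is recorded through its exact position and tangent at its two ends and at a Poisson number of ordered points, with mean $m\ge1$. An on-line record also gives the arc length at these points; an off-line record does not. For $\beta$-Hölder curvature and $m\le n^{\gamma}$, where $\gamma<2/(6\beta+5)$, the off-line minimax rate in $L^2$ is shown to be $\{(m+\log n)^3\log n\}^{-\beta/2}$. For fixed $m$ this is $(\log n)^{-2\beta}$, whereas the on-line rate is polynomial. Once $m\ge n^{2/(6\beta+5)}$, the two rates agree up to a logarithmic factor. For fixed $m$, telling apart two writers whose curvatures are at least $\delta$ apart takes $\exp\{\Theta(\delta^{-1/(2\beta)})\}$ off-line records in the worst case, but only polynomially many on-line records. The logarithmic lower bound extends to gray-level images with additive ink and any fixed positive level of white noise.

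KEY WORDS: Biometric identification; Deconvolution; Functional data analysis; Minimax rate; Phase transition; Wormlike chain.

## 1. INTRODUCTION

A signature on paper shows where the pen went, but not when it got there. Verification from such off-line data has long been regarded as harder than verification from a tablet (Plamondon and Lorette 1989). It is natural to ask whether this reflects the methods in use or a real loss of information, and how finely a signature must be recorded to remove the loss.

McKeague (2005) provided a model in which these questions can be posed. A signature is a planar curve whose curvature, as a function of arc length, is a writer-specific function $\kappa$ plus white noise. He showed that continuous observation gives a Gaussian shift experiment with drift $\kappa$. In his application, however, arc length was computed from a spline through about 20 points marked on an image. The curve between marks is unseen, so the arc length at a mark is a latent variable.

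We show that this changes the problem fundamentally. With a fixed expected number of marks per signature, the curvature can be learned only logarithmically fast, although the marks are exact, their order is known, and there is no time warping. Supplying the arc lengths restores a polynomial rate. We find the exact order of the off-line risk as the number of marks grows, and the power of the sample size at which the disadvantage disappears.

The closest earlier result is that of Cai and Yuan (2011), who found the phase transition for estimating a mean function from discretely sampled curves with observed sampling times. Logarithmic rates are familiar when covariates have supersmooth errors of known distribution (Fan and Truong 1993), and random shifts also lead to deconvolution (Bigot and Gadat 2010). Here the error is generated by the curve itself, accumulates along it, and has a law depending on $\kappa$. Genovese, Perone-Pacifico, Verdinelli, and Wasserman (2012) and Lo and Khoo (2024) studied the recovery of one fixed manifold or curve from points with additive noise.

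The random curve is also the wormlike chain of Kratky and Porod (1949) and the contour model of Mumford (1994), with a drift added. Its chord length was studied by Wilhelm and Frey (1996), and Zuccheri et al. (2001) mapped the intrinsic curvature of DNA by averaging over images of many molecules. We know of no earlier minimax theory for this model with unobserved arc length. Our estimators borrow from trace reconstruction the idea of undoing random displacements with a complex generating function (De, O'Donnell, and Servedio 2017; Nazarov and Peres 2017). The lower bound builds on the device, standard for differentiable semigroups (Pazy 1983), of spreading a high-order difference over many short time steps.

Section 2 sets out the model, the rates, the estimators, and the consequences for verification. Section 3 treats gray-level images, and Section 4 discusses limitations. All proofs are collected in the Appendix.

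## 2. STATISTICAL MODEL

### 2.1 Preliminaries

Identify the plane with $\mathbb C$. A signature of unit length has tangent angle, tangent, and position
$$\theta(t)=\int_0^t\kappa(s)\,ds+\sigma W(t),\qquad V(t)=e^{i\theta(t)},\qquad \alpha(t)=\int_0^tV(s)\,ds,$$
where $W$ is standard Brownian motion and $\sigma>0$ is known. The pen has unit speed, so time and arc length coincide. The segment $[s,t]$ has chord length $\ell(s,t)=|\alpha(t)-\alpha(s)|$ and *deficit* $D(s,t)=t-s-\ell(s,t)$.

Fix $\beta,\epsilon,R>0$ and a template $\kappa_0$ with Hölder norm $\|\kappa_0\|_{C^\beta}<R$. The curvature lies in a buffer region around the template:
$$\mathcal K=\{\kappa:\ \|\kappa-\kappa_0\|_\infty\le\epsilon,\ \|\kappa\|_{C^\beta}\le R\}.$$
We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_{\rm TV}$ for total variation, normalized so that singular probability laws are at distance 2. Positive constants $c,C$ may depend on $\sigma$ and $\mathcal K$, and may change from line to line.

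### 2.2 Observation Model

Let the *marks* $U_1<\dots<U_N$ form a Poisson process of known rate $m\ge1$ on $(0,1)$, independent of $W$. Put $U_0=0$ and $U_{N+1}=1$. The *off-line record* is the ordered list
$$\big(\alpha(U_j),V(U_j)\big),\qquad j=0,\dots,N+1,$$
and its law is denoted by $P_\kappa$. The *on-line record* contains the $U_j$ as well. For $n$ independent records of either type, define
$$\mathcal R=\inf_{\hat\kappa}\sup_{\kappa\in\mathcal K}\big(E_\kappa\|\hat\kappa-\kappa\|^2\big)^{1/2},$$
written $\mathcal R_{\rm off}$ or $\mathcal R_{\rm on}$.

### 2.3 Minimax Rates

Put $\gamma_*=2/(6\beta+5)$.

**Theorem 1.** Let $0<\gamma<\gamma_*$. For large $n$, uniformly in $1\le m\le n^\gamma$,
$$\mathcal R_{\rm off}\asymp\{(m+\log n)^3\log n\}^{-\beta/2},$$
with constants that may also depend on $\gamma$.

**Theorem 2.** Let $r_{n,m}=n^{-\beta/(2\beta+1)}+(nm^2)^{-\beta/(2\beta+3)}$. For large $n$ and all $m\ge1$,
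$$c\,r_{n,m}/\sqrt{\log n}\le\mathcal R_{\rm on}\le C\,r_{n,m}.$$
If $m\ge n^{\gamma_*}$, then $\mathcal R_{\rm on}\le\mathcal R_{\rm off}\le C\,r_{n,m}$. If $m\ge n^{1/(2\beta+1)}$, then both risks have exact order $n^{-\beta/(2\beta+1)}$.

Thus for $m=n^\gamma$, with any $\gamma\ge0$, the exponent of $1/n$ in the off-line risk is
$$\min\Big\{\frac{3\beta\gamma}{2},\ \frac{\beta(1+2\gamma)}{2\beta+3},\ \frac{\beta}{2\beta+1}\Big\}.$$
The on-line exponent is obtained by deleting the first entry.

That entry has a simple explanation. Each of about $m$ deficits fluctuates by order $m^{-2}$, so arc length is uncertain by order $m^{-3/2}$. Theorem 1 says that pooling signatures improves on this resolution only by logarithmic factors.

### 2.4 Estimators

We construct statistics $T(\omega)$, $|\omega|\le k$, whose means $\mu_\kappa(\omega)$ resemble Fourier transforms. Let $\bar T$ be their average over the records, and put $\|g\|_{[k]}^2=(2\pi)^{-1}\int_{-k}^k|g|^2$. The estimator minimizes $\|\bar T-\mu_\kappa\|_{[k]}$ over $\mathcal K$. Write $X_j=\sin\{\theta(U_{j+1})-\theta(U_j)\}$.

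*Polygon Statistic.* This is used when $m\ge\log n$. Let $S_j=\sum_{l\le j}\ell(U_{l-1},U_l)$, $b=1/\max(k,m)$, and $a=m^2\int_0^bve^{-mv}dv$. Set
$$T(\omega)=\frac1a\sum_{j=1}^{N-1}e^{(i\omega+z)S_j}X_j\,1\{\ell(U_j,U_{j+1})\le b\}.\tag{1}$$
The correction $z=z(\omega)$ is the small complex root of
$$\int_0^\infty K_0(v)\,dv=1,\qquad K_0(v)=me^{-mv}E_0\,e^{z\ell(0,v)-i\omega D(0,v)},\tag{2}$$
where $E_0$ refers to zero curvature on $[0,\infty)$. The on-line version uses $U_j$ for $S_j$, true gaps for chords, and $z=0$.

*Tilted Statistic.* When $m<\log n$, the polygon is too crude. Instead we put exponential weight on records that are nearly straight on each side of a mark. First thin the marks to rate 1. For large $M$ and small complex $y$, let $\lambda(y)$ and $\psi_y$ be the lowest eigenvalue and eigenfunction, continued analytically from $y=0$, of
$$H_y=-\tfrac12\sigma^2\partial_\varphi^2+M^2(1+y)(1-\cos\varphi)$$
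on the circle, normalized by $\int\psi_y^2=1$. Put $\Lambda(y)=M^2(1+y)-\lambda(y)$ and $\Lambda=\Lambda(0)$, and define
$$G_y(s,t)=\int_0^{2\pi}\psi_y(\varphi)\,\psi_y(\varphi+\theta(t)-\theta(s))\,e^{M^2(1+y)\operatorname{Re}[e^{i\varphi}\bar V(s)\{\alpha(t)-\alpha(s)\}]}\,d\varphi .$$
With $y=y(\omega)$ solving $\Lambda(y)=\Lambda+i\omega$, take $T=(T_0,T_1)$, where
$$\begin{aligned}T_0(\omega)&=e^{1-\Lambda}\,1\{N=1\}\,G_y(0,U_1)\,G_0(U_1,1),\\ T_1(\omega)&=\Lambda^2e^{1-\Lambda}\,1\{N=2\}\,G_y(0,U_1)\,X_1\,G_0(U_2,1).\end{aligned}\tag{3}$$

### 2.5 Signature Verification

The lower bound in Theorem 1 comes from pairs of writers, present in every buffer region, whose off-line records have almost the same law.

**Theorem 3.** There is an $L_0$ such that, for all $m\ge1$ and integers $L\ge L_0$, some $\kappa_+,\kappa_-\in\mathcal K$ satisfy
$$\|\kappa_+-\kappa_-\|\ge c\{(m+L)^3L\}^{-\beta/2},\qquad \|P_{\kappa_+}-P_{\kappa_-}\|_{\rm TV}\le C\sqrt m\,e^{-cL}.$$

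This limits every forgery test, even one that knows both curvatures.

**Corollary 1.** Fix $m$. Let $n(\delta)$ be the least number of records that suffices to test between any two given members of $\mathcal K$ at distance at least $\delta$, with both error probabilities at most .05. As $\delta\to0$,
$$\log n_{\rm off}(\delta)\asymp\delta^{-1/(2\beta)},\qquad n_{\rm on}(\delta)=O(\delta^{-2-3/\beta}).$$

## 3. APPLICATION TO GRAY-LEVEL IMAGES

The lower bounds apply at once to data that can be simulated from an off-line record, such as clicks without tangents, unordered ink particles, or pixel counts of those particles. They also survive when the whole stroke is imaged. Suppose that ink is deposited additively with profile $g\in L^2(\mathbb R^2)$, and that we observe
$$dY(x)=I(x)\,dx+\varsigma\,dB(x),\qquad I(x)=\int_0^1g(x-\alpha(t))\,dt,\tag{4}$$
where $dB$ is independent planar white noise.

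**Corollary 2.** For every fixed $g$ and $\varsigma>0$, and large $n$, the minimax risk based on $n$ images (4) is at least $c(\log n)^{-2\beta}$, where $c$ also depends on $g$ and $\varsigma$.

The polynomial rate of the Gaussian shift experiment is therefore lost at every fixed positive level of image noise.

## 4. DISCUSSION

Off-line observation creates a random time warp of its own, even for a writer who has none. Below the threshold $m=n^{\gamma_*}$, this warp sets the attainable accuracy. Additional marks then help polynomially, while additional signatures help only logarithmically. The lower bounds persist in any larger model that allows identity warps.

The upper bounds use the known length, the known noise level, and the tangents, and we do not claim a matching upper bound for (4). A logarithmic gap remains in Theorem 2 when $m<n^{1/(2\beta+1)}$. The results are asymptotic and worst-case, so they do not imply that writers with visibly different signatures are hard to distinguish.

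## APPENDIX: PROOFS

### Preliminary Results

Throughout, $\kappa$ and $\tilde\kappa$ are bounded by $R$, $f=\kappa-\tilde\kappa$, and $v=t-s$. If $O$ is the oscillation of $\theta$ on $[s,t]$, then
$$0\le D\le vO^2,\qquad 0\le\partial_tD\le O^2,\qquad E\,O^q\le C_qv^{q/2}.\tag{A.1}$$
Indeed, when $O^2<2$ the chord has projection at least $v(1-O^2/2)$ on $V(t)$, and otherwise $\partial_tD\le2$.

For a functional $G$ of the increments of $\theta$ on $[s,t]$, the Cameron–Martin formula gives
$$\frac{d}{du}E_{\tilde\kappa+uf}\,G=\sigma^{-1}E_{\tilde\kappa+uf}\Big[G\int_s^tf\,dW\Big].\tag{A.2}$$
If $G$ is unchanged when the increments change sign, it also gives
$$E_\kappa G=E_0\Big[G\cosh\Big(\sigma^{-1}\!\int_s^t\kappa\,dW\Big)\Big]\exp\Big(-\frac1{2\sigma^2}\int_s^t\kappa^2\Big).\tag{A.3}$$

Extend functions by zero outside $[0,1]$. Put $\mathcal Fg(\omega)=\int e^{i\omega t}g(t)\,dt$ and $\Omega(g,h)=\sup_{|u|\le h}\|g(\cdot+u)-g\|$. Plancherel's identity, after averaging $|e^{i\omega u}-1|^2$ over $0\le u\le1/k$, yields
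$$\|\mathcal Fg\|_{[k]}\le\|g\|\le\|\mathcal Fg\|_{[k]}+C\,\Omega(g,1/k).\tag{A.4}$$
For $\kappa,\tilde\kappa\in\mathcal K$ and any $\xi>0$,
$$\Omega(f,h)\le\xi\|f\|+C_\xi h^\beta.\tag{A.5}$$
To see this, let $p$ be the piecewise Taylor polynomial of $f$ on equal intervals of length about $Jh$. Then $\|f-p\|\le C(Jh)^\beta$, and equivalence of norms on polynomials gives $\Omega(p,h)\le CJ^{-1/2}\|p\|$. Take $J$ large; the case $Jh>1$ is trivial.

The *frame* of a segment is $(\bar V(s)\{\alpha(t)-\alpha(s)\},\ \theta(t)-\theta(s))$. Frames of disjoint segments are independent. Let $\nu_v$ be the law of the frame under zero curvature.

**Lemma A.1.** (a) There is a $c_0\in(0,1)$ such that $\|\nu_v-\nu_{v'}\|_{\rm TV}\le1$ whenever $v\le c_0$ and $|v'-v|\le c_0v^2$.

(b) With $F(u)=\int_s^uf$,
$$E_\kappa\Big[E_\kappa\Big(\int_s^tf\,dW\,\Big|\,\text{frame}\Big)^2\Big]\le C\Big\{\frac{F(t)^2}{v}+\frac1{v^2}\int_s^tF^2\Big\}.$$

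*Proof.* Write $\theta(s+vu)-\theta(s)=\tau w(u)$, where $\tau=\sigma\sqrt v$. Then $w$ is a Brownian motion on $[0,1]$ with bounded drift. The frame equals $(v-v\tau^2\Phi_3+iv\tau\Phi_2,\ \tau\Phi_1)$, where
$$\Phi=\Big(w(1),\ \int_0^1\frac{\sin\tau w}{\tau},\ \int_0^1\frac{1-\cos\tau w}{\tau^2}\Big).$$
All Malliavin derivatives of $\Phi$ have moments of every order bounded uniformly in $\tau\in[0,\sigma]$.

For a unit vector $x$, the Malliavin matrix $\Gamma$ satisfies $x^T\Gamma x=\|g\|^2$, where
$$g(u)=x_1+\int_u^1(x_2\cos\tau w+x_3\tau^{-1}\sin\tau w).$$
Let $\varrho=\min(\max|w|,1/\sigma,1)$. Evaluating $g(1)$, $g'(0)$, and $g'$ at a time when $|w|=\varrho$ shows that $\|g\|_{C^1}\ge c\varrho$. By interpolation,
$$\|g\|_{C^1}\le C\|g\|^{2/11}\|g\|_{C^{4/3}}^{9/11}\le C\|g\|^{2/11}(1+\|w\|_{C^{1/3}})^{9/11}.$$
Anderson's inequality and the Brownian small ball estimate bound every moment of $1/\varrho$. Hence every moment of $\Gamma^{-1}$ is uniformly bounded. It follows that the densities of $\Phi$ have uniformly bounded gradients (Nualart 2006, props. 2.1.4 and 2.1.5).

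For (a), let $v\to0$ and $(v'-v)/v^2\to0$. Apply to both frames the affine map that sends the first to $\Phi$. Both images converge in law to $\Phi$ at $\tau=0$. Their densities are uniformly Lipschitz, so the convergence holds in total variation.

For (b), let $f_1(u)=\sqrt v f(s+vu)$, with primitive $F_1$, and let $\nabla$ be the Malliavin derivative. The vector
$$\langle\nabla\Phi,f_1\rangle=\Big(F_1(1),\ \int F_1\cos\tau w,\ \int F_1\tau^{-1}\sin\tau w\Big)$$
has $\mathbb D^{1,4}$ norm at most $C(|F_1(1)|+\|F_1\|)$. The field $Z=\sum_{j,l}(\Gamma^{-1})_{jl}\langle\nabla\Phi_l,f_1\rangle\nabla\Phi_j$ satisfies $\langle\nabla\Phi,Z\rangle=\langle\nabla\Phi,f_1\rangle$. By duality, its Skorohod integral has the same conditional expectation given $\Phi$ as $\int f\,dW$. The Skorohod integral is bounded from $\mathbb D^{1,2}$ to $L^2$ (Nualart 2006, prop. 1.3.1), and rescaling gives (b). ∎

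Finally, fix a polynomial $\bar\kappa$ that satisfies both constraints defining $\mathcal K$ strictly. One is obtained by stretching $\kappa_0$ slightly, mollifying, and approximating in $C^{\lceil\beta\rceil+1}$. Also fix a smooth $\chi\not\equiv0$ supported in $[1/3,2/3]$.

### Proof of Theorem 3

The two writers will differ in the phase of a small oscillation. We express that phase as a sum of many shifts, each of which is partly hidden. Set
$$Q=2\lceil(1+m/L)^{1/2}\rceil,\quad p=Q^2L,\quad b=\frac1{16p},\quad h=c_0b^2,\quad k=\frac{2\pi}{Qh}.$$
Then $p\ge m$ and $k\asymp(m+L)^{3/2}L^{1/2}$.

Let $\psi$ be the convolution of $\chi$ with the $N(0,1/L)$ density. It is entire and is bounded by $C$ on $|\operatorname{Im}t|\le L^{-1/2}$. Each of its derivatives is bounded on $\mathbb R$ uniformly in $L$, and $|\psi|\le Ce^{-cL}$ on $[0,1/8]\cup[7/8,1]$. For integers $r$ and small $c_1$, the functions
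$$\kappa^{(r)}(t)=\bar\kappa(t)+c_1k^{-\beta}\psi(t)\cos k(t-rh)$$
belong to $\mathcal K$. Their laws $P^{(r)}$ have period $Q$ in $r$. Take $\kappa_+=\kappa^{(0)}$ and $\kappa_-=\kappa^{(Q/2)}$, which are at least $ck^{-\beta}$ apart.

We claim that, for every $r$ and every $Q$th root of unity $\zeta\ne1$,
$$\Big\|2^{-p}\sum_{x\in\{0,1\}^p}\zeta^{|x|}P^{(r+|x|)}\Big\|_{\rm TV}\le Ce^{-cL},\qquad |x|=\sum_jx_j.\tag{A.6}$$
Multiplying by $\zeta^r$ and averaging over $r$ then bounds every nonconstant Fourier coefficient of $r\mapsto P^{(r)}$. Since $Q\le C\sqrt m$, Fourier inversion proves the theorem.

*Blocks.* Given $x$, cut $[0,1]$ into consecutive blocks of lengths
$$b+x_1h,\dots,b+x_ph,\quad 7/8,\quad b-x_1h,\dots,b-x_ph.$$
A *block record* lists the frames between successive points among the ends and marks of a block. Block records are independent, and the off-line record is a function of them that does not depend on $x$. So it suffices to prove (A.6) for their joint laws.

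Delete the oscillating term from the outer blocks; by (A.2) this costs $Ce^{-cL}$. In the middle block, at local time $u$, the cosine in $\kappa^{(r+|x|)}$ is $\cos k(1/16+u-rh)$, which is free of $x$. Thus $x$ enters only through the outer block lengths and through translations of $\bar\kappa$ and $\psi$. Each translation is $h$ times a sum of some of the $x_j$.

*Decoupling.* For a complex curvature $g$ on a block of length $v$, define a complex measure on block records by weighting the zero-curvature model with
$$Z=\exp\Big(\sigma^{-1}\int g\,dW-\frac1{2\sigma^2}\int g^2\Big).$$
If $|g|\le C$, then $E|Z|\le e^{Cv}$ and $E|Z-1|^2\le Cv$.

Replace $x$ by $z\in\mathbb C^p$ in the translations only. This gives a measure $B_0(z)\otimes\bigotimes_{j=1}^pB_j(x_j,z)$, entire in $z$, where $B_0$ belongs to the middle block and $B_j$ to the $j$th left and right blocks together. If all $|z_j|\le p/\sqrt L$, the translations have modulus at most $L^{-1/2}$, so all curvatures are bounded. Evaluate at $z=x$ by Cauchy's formula, whose kernel is $\prod_j(1-x_j/z_j)^{-1}$. The sum in (A.6) becomes the average, over the torus $|z_j|=p/\sqrt L$, of
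$$B_0(z)\otimes\bigotimes_{j=1}^p\frac12\Big\{B_j(0,z)+\frac{\zeta}{1-1/z_j}B_j(1,z)\Big\}.\tag{A.7}$$

*Cancellation.* The $j$th pair of blocks is unmarked with probability $e^{-2mb}\ge e^{-1/8}$. By Lemma A.1(a), its zero-curvature laws for $x_j=0$ and $x_j=1$ dominate a common measure $\nu$ of mass at least $1/5$. Let $Z_0,Z_1$ be the densities of $B_j(0,z),B_j(1,z)$ with respect to these laws. Jensen's inequality gives $\int|Z_l-1|^2d\nu\le C/p$.

Hence both densities are within $1/(4Q)$ of 1 outside a set of $\nu$-mass at most $CQ^2/p=C/L$. Off that set, $Z_0$ and $\zeta Z_1$ make an angle of at least $\pi/Q$, so
$$|Z_0+\zeta Z_1|\le|Z_0|+|Z_1|-c/Q^2.$$
For large $L$ it follows that $\|B_j(0,z)+\zeta B_j(1,z)\|_{\rm TV}\le2e^{C/p}-cL/p$. Each of the $p$ factors in (A.7) therefore has norm at most $1-cL/p+C\sqrt L/p$. Since $\|B_0(z)\|_{\rm TV}\le C$, this proves (A.6). ∎

### Risk of the Polygon Estimator

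Suppose that $E_\kappa|T(\omega)|^2\le v_0$ and that, on $\mathcal K$,
$$\|f\|\le C\|\mu_\kappa-\mu_{\tilde\kappa}\|_{[k]}+Ck^{-\beta}.\tag{A.8}$$
Because $\|\mu_{\hat\kappa}-\mu_\kappa\|_{[k]}\le2\|\bar T-\mu_\kappa\|_{[k]}$, the minimum distance estimator then has squared risk at most $C(k^{-2\beta}+kv_0/n)$.

**Lemma A.2.** There are $k_0,\eta_0>0$ such that, for $k_0\le k\le\eta_0m^2$,
$$\mathcal R_{\rm off}^2\le C\Big\{k^{-2\beta}+\frac kn\Big(1+\frac km\Big)^2e^{Ck^2/m^3}\Big\}.$$
The same bound without the exponential holds for $\mathcal R_{\rm on}^2$, for all $k\ge k_0$ and $m\ge1$.

*Proof.* Put $\eta=k/m^2$.

*Step 1: The root.* For $|z|\le m/4$ and $|\omega|\le k$, (A.1) gives
$$\int K_0-1=\bar\ell z-i\omega\bar D+O(|z|^2/m^2+\eta^2).$$
Here $\bar\ell\asymp1/m$ and $\bar D\le C/m^2$ are the mean chord and deficit of an exponential gap. By Rouché's theorem, (2) has a unique root with $|z|\le C_1k/m$, for a suitable $C_1$. Taking real parts gives $|\operatorname{Re}z|\le Ck^2/m^3$.

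*Step 2: The local term.* By Mecke's formula for Poisson processes,
$$\mu_\kappa(\omega)=\int_0^1e^{i\omega t}A_\kappa(t,\omega)q_\kappa(t)\,dt,\qquad q_\kappa(t)=\frac{m^2}a\int_0^{1-t}e^{-mv}x_\kappa(t,v)\,dv.$$
Here $A_\kappa=e^{-i\omega t}E_\kappa e^{(i\omega+z)S(t)}$, with $S(t)$ the polygon length up to a mark inserted at $t$, and
$$x_\kappa(t,v)=E_\kappa[\sin\{\theta(t+v)-\theta(t)\}\,1\{\ell(t,t+v)\le b\}].$$

For $v\le b$ we have $x_\kappa=e^{-\sigma^2v/2}\sin\int_t^{t+v}\kappa$, so $x_\kappa-x_{\tilde\kappa}=\{1+O(b)\}\int_t^{t+v}f$.

For $v>b$, put $\pi(v)=\min\{1,v^6/(v-b)^3\}$. Then (A.1) gives $P(\ell\le b)^{1/4}\le C\pi(v)$, and (A.2) gives $|x_\kappa-x_{\tilde\kappa}|\le C\sqrt v\,\pi(v)\|f\|_{L^2[t,t+v]}$. Splitting at $2b$, and using $a\asymp(mb)^2$ and $m^{-2}\le b\le m^{-1}$, we find
$$\frac{m^2}a\int_b^1v\pi(v)e^{-mv}dv\le Cb^{-2}(b^3+m^{-5})\le C/m.$$
The truncation at $t+v=1$ costs at most $C\|f1_{[1-b,1]}\|\le C\Omega(f,b)$. Since $x_\kappa$ vanishes at zero curvature, we obtain
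$$\|q_\kappa\|_\infty\le C,\qquad\|q_\kappa-q_{\tilde\kappa}-f\|\le C\Omega(f,1/k)+Ck^{-1/2}\|f\|.\tag{A.9}$$

Set $\pi=1$ on $[0,b]$ and $v_j=U_{j+1}-U_j$. Given the marks, the truncated $X_j$ is independent of the earlier gaps. Its absolute mean and second moment are at most $Cv_j\pi(v_j)$. The sum $\sum v_j\pi(v_j)$ is at most 1 and has expectation at most $Ca$. Splitting (1) into martingale differences and conditional means gives
$$E|T(\omega)|^2\le Ce^{2|\operatorname{Re}z|}/a\le C(1+k/m)^2e^{Ck^2/m^3}.$$

On-line, $A_\kappa=1$, $z=0$, and gaps longer than $b$ do not contribute. So (A.4), (A.5), and (A.9) already give (A.8) in that case.

*Step 3: A renewal equation.* Let $K_\kappa(s,t)=me^{-mv}E_\kappa e^{z\ell(s,t)-i\omega D(s,t)}$. Conditioning on the last mark before $t$ gives
$$A_\kappa-K_0*A_\kappa=K_0/m+e_\kappa,\tag{A.10}$$
$$e_\kappa(t)=\frac1m(K_\kappa-K_0)(0,t)+\int_0^t(K_\kappa-K_0)(s,t)A_\kappa(s)\,ds,$$
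where $K_0(s,t)=K_0(t-s)$ and $*$ is convolution on $[0,\infty)$.

Define $Jg(t)=g(t)/m+\int_0^tg$, $K_1(v)=K_0(v)-me^{-mv}$, and $\rho=mJK_1$. By (A.1), $|K_1|+|K_1'|/m\le C\eta me^{-mv/2}$. Since $\int_0^\infty K_1=0$, the same bound holds for $\rho$. For small $\eta_0$, the sum $\rho_1=\sum_{j\ge1}\rho^{*j}$ therefore satisfies
$$\rho_1(0)=0,\qquad|\rho_1|+|\rho_1'|/m\le C\eta me^{-mv/4}.$$
As $JK_0=1+\rho/m$, applying $mJ$ to (A.10) gives $A_\kappa-\rho*A_\kappa=1+\rho/m+mJe_\kappa$. Thus
$$A_\kappa=1+\int_0^t(\rho_1+\rho_1'/m)+Jg_\kappa,\qquad g_\kappa=m(e_\kappa+\rho_1*e_\kappa).\tag{A.11}$$

*Step 4: Dependence on the curvature.* The variable $e^{z\ell-i\omega D}-e^{zv}$ is even in the increments and has $L^2$ norm at most $Ckv^2e^{mv/4}$. Differentiating (A.3) along $f$ gives a further factor $C\sqrt v\,\|f\|_{L^2[s,t]}$. Hence
$$|K_\kappa-K_{\tilde\kappa}|(s,t)\le C\eta e^{-mv/4}f^\#(t),\qquad f^\#(t)^2=m\int_0^te^{-m(t-u)/2}f(u)^2du.$$

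Taking $\tilde\kappa=0$ gives $|g_\kappa|\le C\eta(1+\|A_\kappa\|_\infty)$. The last norm is finite, so (A.11) yields $|A_\kappa|\le2$ and $|g_\kappa|\le C\eta$.

For general $\tilde\kappa$, let a superscript $\star$ denote the supremum of the modulus over $|\omega|\le k$. Subtracting the two versions of $e_\kappa$, and using $\|f^\#\|\le2\|f\|$, gives
$$\|(g_\kappa-g_{\tilde\kappa})^\star\|\le C\eta\{\|f\|+\|(A_\kappa-A_{\tilde\kappa})^\star\|\}.$$
By (A.11) the last norm is at most twice the left side. So $\|(g_\kappa-g_{\tilde\kappa})^\star\|\le C\eta\|f\|$.

*Step 5: Inversion.* For any $g(t,\omega)$ and $q(t)$,
$$\int_0^1e^{i\omega t}\Big(\int_0^tg\Big)q\,dt=\int_0^1g(s,\omega)\,\mathcal F(q1_{[s,1]})(\omega)\,ds.$$
By Minkowski's inequality, this has $[k]$-norm at most $\|q\|\int g^\star$. With $g/m$ in place of $\int_0^tg$, the Cauchy–Schwarz inequality gives the bound $\sqrt\eta\,\|g^\star\|\|q\|$. Applying these bounds to (A.11), and using Step 4 and (A.9), we get
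$$\|\mu_\kappa-\mu_{\tilde\kappa}-\mathcal Ff\|_{[k]}\le C\Omega(f,1/k)+C(\eta+k^{-1/2})\|f\|.$$
Now (A.4) and (A.5) give (A.8). ∎

### Risk of the Tilted Estimator

**Lemma A.3.** For all $m\ge1$ and large $M$, $\mathcal R_{\rm off}^2\le C(M^{-4\beta}+e^{CM}/n)$.

*Proof. Step 1: Spectral estimates.* The two lowest eigenvalues of the Mathieu operator $H=H_0$ are asymptotic to $\sigma M/2$ and $3\sigma M/2$ (Olver, Lozier, Boisvert, and Clark 2010, eq. 28.8.1). The ground state $\psi_0$ is positive and even.

Write $H_y=H^{1/2}(1+yB)H^{1/2}$, where $0\le B\le1$. On the circle $|\zeta-\lambda(0)|=\sigma M/4$,
$$(H_y-\zeta)^{-1}=H^{-1/2}(1-\zeta H^{-1}+yB)^{-1}H^{-1/2}.$$
The middle factor is holomorphic and bounded on a disk $|y|\le y_0$, uniformly in $M$. Integrating around the circle shows, after reducing $y_0$, that $\lambda(y)$ and $\psi_y$ are holomorphic, with
$$|\lambda|+|d\lambda/dy|\le CM,\qquad\|\psi_y-\psi_0\|\le C|y|,\qquad\|\psi_y'\|\le C\sqrt M.$$
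Primes now denote derivatives in $\varphi$.

If $\int\psi_yw=0$, then $|\langle w,\psi_0\rangle|\le C|y|\|w\|$. For small $y_0$ the spectral gap therefore gives
$$\operatorname{Re}\langle(H_y-\lambda(y))w,w\rangle\ge\tfrac12\langle Hw,w\rangle\ge c(M\|w\|^2+\|w'\|^2).\tag{A.12}$$

The equation $y=\{i\omega+\lambda(y)-\lambda(0)\}/M^2$ defines $y(\omega)$ holomorphically on a complex disk $|\omega|\le c_2M^2$, by contraction. For real $\omega$ we have $0<M^2\operatorname{Re}(1+y)\le\Lambda+CM$. So the statistics (3) are bounded by $e^{CM}$.

*Step 2: The amplitude.* By the Feynman–Kac formula, $E_\kappa G_y(0,t)=e^{\Lambda(y)t}A_\kappa(t,\omega)$, where $A_\kappa=\int\psi_yu$ and
$$\dot u=-(H_y-\lambda(y))u-\kappa(t)u',\qquad u(0)=\psi_y.$$
Write $u=A\psi_y+w$, so that $\int\psi_yw=0$. Since $\int\psi_y\psi_y'=0$,
$$\dot A=\kappa\int\psi_y'w,\qquad\dot w=-(H_y-\lambda(y))w-\kappa w'-\kappa A\psi_y'-\dot A\psi_y.$$

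Let $\Delta$ denote the difference between the values at $\kappa$ and $\tilde\kappa$. Suppose that
$$|A_{\tilde\kappa}|\le C,\qquad\|w_{\tilde\kappa}\|^2\le C/M.\tag{A.13}$$
Then $|\Delta\dot A|\le C(\sqrt M\|\Delta w\|+|f|)$. Pair the equation for $\Delta w$ with $\Delta w$. The term $\kappa\Delta w'$ contributes no real part, and the term $fw'_{\tilde\kappa}$ is integrated by parts. By (A.12) and Young's inequality,
$$\frac d{dt}\|\Delta w\|^2+cM\|\Delta w\|^2\le C(|\Delta A|^2+f^2).\tag{A.14}$$
Thus $\int_0^t|\Delta\dot A|^2\le C\int_0^t(|\Delta A|^2+f^2)$. Since $\Delta A(0)=0$, Gronwall's inequality gives
$$\|\Delta A\|_{H^1[0,1]}\le C\|f\|.\tag{A.15}$$

Condition (A.13) holds at zero curvature, where $A=1$ and $w=0$. Comparison with that case, through (A.14) and (A.15), establishes it for every curvature bounded by $R$. Hence (A.15) holds for all pairs, uniformly in $|\omega|\le c_2M^2$. Also, $G_0$ is positive and even, so (A.3) gives $A_\kappa(t,0)\ge c$.

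By time reversal, $E_\kappa G_0(t,1)=e^{\Lambda(1-t)}B_\kappa(t)$, where $B_\kappa(t)$ is $A(1-t,0)$ for the curvature $-\kappa(1-\cdot)$. So $B_\kappa$ satisfies the same bounds.

*Step 3: Inversion.* Independence of the segments gives
$$E_\kappa T_0=\int_0^1e^{i\omega t}A_\kappa B_\kappa\,dt,\qquad E_\kappa T_1=\int_0^1e^{i\omega t}A_\kappa q_\kappa\,dt,$$
where now
$$q_\kappa(t)=\Lambda^2\int_0^{1-t}e^{-(\Lambda+\sigma^2/2)v}\sin\Big(\int_t^{t+v}\kappa\Big)B_\kappa(t+v)\,dv.$$

Take $k=\eta M^2$, with $\eta$ a small constant. Below, $C$ is independent of $\eta$, and $o(1)$ refers to $M\to\infty$, uniformly on $\mathcal K$.

The differences $\Delta(AB)$ and $\Delta(Aq)$ are holomorphic $L^2[0,1]$-valued functions on $|\omega|\le c_2M^2$, bounded by $C\|f\|$. Let $d_0$ and $d_1$ be their values at $\omega=0$. Expanding in powers of $\omega$, and applying Cauchy's estimates and (A.4) to each term, gives
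$$\|\Delta ET_j-\mathcal Fd_j\|_{[k]}\le C\eta\|f\|,\qquad j=0,1.\tag{A.16}$$

The density $\Lambda^2ve^{-\Lambda v}$ has scale $1/\Lambda\le1/k$. The functions $B_\kappa$ and $\Delta B/\|f\|$ are bounded in $C^{1/2}$ by (A.15), and $\mathcal K$ is equicontinuous. Using subadditivity of $\Omega$, we therefore have, in $L^2$,
$$q_{\tilde\kappa}=\tilde\kappa B_{\tilde\kappa}+o(1),\qquad\Delta q=B_\kappa f+\tilde\kappa\,\Delta B+O(\mathcal E),$$
where $\mathcal E=\Omega(f,1/k)+o(1)\|f\|$. Consequently
$$d_1=A_\kappa(\cdot,0)B_\kappa f+\tilde\kappa\,d_0+O(\mathcal E).$$

Since $\|d_0\|_{H^1}\le C\|f\|$, this also shows that $\Omega(d_j,1/k)\le C\mathcal E$ for $j=0,1$. The coefficient of $f$ is at least $c$, so (A.4) and (A.16) give
$$\|f\|\le C(\|d_0\|+\|d_1\|+\mathcal E)\le C(\|\mu_\kappa-\mu_{\tilde\kappa}\|_{[k]}+\eta\|f\|+\mathcal E).$$
Choose $\eta$ small and then $M$ large. By (A.5) we obtain (A.8), with $v_0=e^{CM}$. ∎

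### Proof of Theorem 1

In Theorem 3 take $L=\lceil C'\log n\rceil$, with $C'$ so large that the $n$-fold product laws are at distance at most 1. Le Cam's two-point argument gives the lower bound.

For $m\le\log n$, use Lemma A.3 with $M$ a small multiple of $\log n$.

For $\log n\le m\le n^\gamma$, use Lemma A.2 with $k=c'm^{3/2}\sqrt{\log n}$, which is at most $c'm^2$. The ratio of the second term to the first is at most
$$C\,m^{3\beta+5/2}(\log n)^{\beta+3/2}n^{Cc'^2-1}.$$
This tends to zero for small $c'$, because $\gamma(3\beta+5/2)<1$. ∎

### Proof of Theorem 2

For the upper bounds, use Lemma A.2 with
$$k=\min\{n^{1/(2\beta+1)},(nm^2)^{1/(2\beta+3)}\}.$$
If $m\ge n^{\gamma_*}$, then $k\le m^{3/2}$, so the off-line bound applies and its exponential factor is bounded.

For the lower bound, let $k$ be an integer and $f_j(t)=c_1k^{-\beta}\chi'(kt-j)$, $0\le j<k$. For small $c_1$, the functions $\bar\kappa+\sum x_jf_j$, $x\in[0,1]^k$, lie in $\mathcal K$. Reveal the marks and the frames of all gaps, and let $I_j$ be the supremum over $\mathcal K$ of the Fisher information in direction $f_j$. By (A.2), the score is the conditional expectation of $\sigma^{-1}\int f_j\,dW$, so $I_j\le Cc_1^2k^{-2\beta-1}$.

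Given the marks, the score is a sum of independent centered terms, one for each gap. The primitives of the $f_j$ have disjoint supports. For a gap of length $v$, the bounds in Lemma A.1(b) therefore sum over $j$ to at most $Cc_1^2k^{-2\beta}\min(v,1/k)^2/v$. Gap lengths have intensity at most $3m^2e^{-mv}dv$, plus an atom of mass $e^{-m}$ at 1. Combining the two estimates gives
$$\frac1k\sum_jI_j\le Cc_1^2k^{-2\beta-1}\min\{1,(m/k)^2\log(ek)\}.$$

The $n$-record laws of vertices that differ only in $x_j$ are at distance at most $(nI_j)^{1/2}$. Assouad's argument (Tsybakov 2009, sec. 2.7.2) then gives
$$\mathcal R_{\rm on}^2\ge c\sum_j\|f_j\|^2\{1-\tfrac12(nI_j)^{1/2}\}.$$
This is at least $ck^{-2\beta}$ whenever $nk^{-1}\sum I_j\le1$. For small $c_1$ we may take $k=\lceil n^{1/(2\beta+1)}\rceil$, and, when $m\le n$, also $k=\lceil(nm^2\log n)^{1/(2\beta+3)}\rceil$. When $m\ge n^{1/(2\beta+1)}$, which exceeds $n^{\gamma_*}$, the first term of $r_{n,m}$ dominates. All the assertions follow. ∎

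### Proofs of the Corollaries

For Corollary 1, take $L$ to be a small multiple of $\delta^{-1/(2\beta)}$ in Theorem 3. Then any test with the stated errors needs at least $ce^{cL}$ off-line records. Conversely, given an estimator with risk at most $\delta/10$, choosing the nearer hypothesis has error probabilities at most .04. Theorems 1 and 2 supply the required sample sizes.

For Corollary 2, put $m=\max(1,\|g\|^2/\varsigma^2)$ and take $\kappa_\pm$ from Theorem 3. Let $d_j\le2$ be the distance between their off-line laws conditional on $N=j$. The tensor $E_\kappa I^{\otimes j}$ is the mean of $\bigotimes_{l\le j}g(\cdot-\alpha(t_l))$ at independent uniform $t_l$. Hence $\|E_+I^{\otimes j}-E_-I^{\otimes j}\|\le\|g\|^jd_j$.

Let $\mathcal L_\pm$ be the likelihood ratios of the image with respect to pure noise. Under pure noise, their Wiener chaos expansions give
$$E(\mathcal L_+-\mathcal L_-)^2=\sum_j\frac{\|E_+I^{\otimes j}-E_-I^{\otimes j}\|^2}{j!\,\varsigma^{2j}}\le2\sum_j\frac{m^jd_j}{j!}=2e^m\|P_{\kappa_+}-P_{\kappa_-}\|_{\rm TV}.$$
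The two image laws are thus at distance at most $Ce^{-cL}$. Take $L$ to be a large multiple of $\log n$ and apply the two-point argument. ∎
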